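# A Short Proof of Uniform Integrability for Linear Probabilistic Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single loops with linear updates, whose update matrix has eigenvalues of modulus at most one and whose samples are i.i.d. over time with finite moments. Schreuder, Winkler, Kovács and Ong attach an exponent $N$ to each monomial in the program variables. They prove that the monomial, stopped at the runtime $T$, is uniformly integrable if $\mathbb E(T^{N+1})<\infty$, or if $\mathbb E(T^N)<\infty$ and the guard depends only on samples of bounded support. We give a short, self-contained proof that covers both cases at once. It shows that $\mathbb E(T^N)<\infty$ suffices, whichever samples the guard depends on. The probabilistic part consists of one telescoping sum and the inequality of arithmetic and geometric means.

## 1 Introduction

A probabilistic loop runs for a random number of iterations. An expression whose expected value is preserved by each iteration may therefore have a different expected value when the loop exits. For martingales, uniform integrability up to the exit time rules this out. This paper gives a simpler proof of a recent criterion for uniform integrability in linear loops.

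**Problem setting.** Schreuder, Winkler, Kovács and Ong [9] study loops with update $\vec x^{[k+1]}=A\vec x^{[k]}+B\vec r^{[k+1]}$. The eigenvalues of $A$ have modulus at most one. The samples are i.i.d. over time and have finite moments, but their support may be unbounded. The main result [9, Theorem 3] computes an exponent $N$ for a monomial from the update matrices. It states that the monomial, stopped at the runtime $T$, is uniformly integrable under either of two conditions:

- (i) $\mathbb E(T^N)<\infty$, and every sample on which a variable of the guard depends has bounded support;
- (ii) $\mathbb E(T^{N+1})<\infty$.

The proof in [9] has to control products of a power of $T$ with a power of a sum of samples. It uses one lemma for samples independent of $T$ and another for dependent samples. The latter takes three applications of Hölder's inequality and a tail estimate, and costs the extra moment in (ii).

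**Our approach.** We measure elapsed time and accumulated noise by a single increasing process,

$$W_k:=1+\sum_{l=1}^k\big(1+\|\vec r^{[l]}\|_2\big). \tag{1}$$

The monomial is at most a constant times $W_k^N$, so no mixed products arise. In one iteration, $W_k^N$ grows in conditional expectation by at most a constant $c$ times $W_k^{N-1}$. Summing up to a truncated runtime $\tau$ gives

$$\mathbb E(W_\tau^N)\le 1+\mathbb E(c\,\tau\,W_\tau^{N-1}).$$

The factor $W_\tau^{N-1}$ can be absorbed into the left-hand side, which leaves only $\mathbb E(\tau^N)$. Each sample is needed to be independent only of the past, so the guard plays no role.

**Our contributions.**

- We prove [9, Theorem 3] in full, without using any lemma of [9] or any martingale inequality. The moment bound we need (Theorem 1) is known up to its constants, and we derive it directly in a few lines.
- For the loops above, the same proof shows that $\mathbb E(T^N)<\infty$ is sufficient on its own (Theorem 3).
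- Over this class of loops, and for each $N\ge1$, the exponent $N$ cannot be lowered (Section 5).

Complete proofs of the theorems are in Appendices A and B.

## 2 Linear Programs and Variable Weights

We use the program model and notation of [9], with $\mathbb N=\{0,1,2,\dots\}$.

**Definition 1 (Single-Loop Linear Programs).** A *single-loop linear program* has an initial state $\vec x^{[0]}\in\mathbb R^n$, a guard $\phi$ and the update

$$\vec x^{[k+1]}=A\vec x^{[k]}+B\vec r^{[k+1]}\qquad(k\in\mathbb N). \tag{2}$$

Here $A\in\mathbb R^{n\times n}$ has all its complex eigenvalues in the closed unit disc, and $B\in\mathbb R^{n\times m}$. The samples $\vec r^{[1]},\vec r^{[2]},\dots$ are independent copies of a random vector $\vec R$ whose coordinates have finite moments of all orders. The guard is a Borel predicate on $\mathbb R^n$, such as a Boolean combination of polynomial inequalities. The *runtime* is

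$$T:=\inf\{k\in\mathbb N\mid\neg\phi(\vec x^{[k]})\}.$$

We let (2) define $\vec x^{[k]}$ for all $k$, including $k>T$, and put $\mathcal F_k:=\sigma(\vec r^{[1]},\dots,\vec r^{[k]})$. Then $\{T>k\}\in\mathcal F_k$, so $T$ is a stopping time.

**Definition 2 (Dependence and Weights).** Let $I_i$ be the smallest set of indices that contains $i$ and contains $l$ whenever $j\in I_i$ and $A_{jl}\ne0$. The variable $x_i$ *depends* on $x_j$ for $j\in I_i$, and on the sample $R_l$ if $B_{jl}\neq0$ for some $j\in I_i$.

Let $A_i$ be the restriction of $A$ to the rows and columns in $I_i$, and $B_i$ the restriction of $B$ to the rows in $I_i$. Write $m_i$ for the size of the largest Jordan block of $A_i$, and $\beta_i:=\|B_i\|_2$. The *weights* of the variable $x_i$ and of the monomial $\vec x^\alpha=\prod_i x_i^{\alpha_i}$, $\alpha\in\mathbb N^n$, are

$$d_i:=m_i-1+1_{\{\beta_i>0\}},\qquad N(\alpha):=\sum_{i=1}^n d_i\alpha_i .$$

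Thus $N(\alpha)$ is exactly the exponent of [9, Theorem 3]. We write $(\vec x^\alpha)^{[k]}$ for the value of the monomial at $\vec x^{[k]}$.

**Example 1.** Take the loop body $t:=t+1;\ y:=y+r;\ z:=z+y$, with $r$ normally distributed. The variable $y$ has a Jordan block of size 1 and receives noise, so its weight is 1. The variable $z$ has a block of size 2 and receives noise, so its weight is 2. The counter $t$ is encoded with an auxiliary variable that is constantly 1. It has a block of size 2 and receives no noise, so its weight is 1.

## 3 Stopped Sums and Uniform Integrability

A sequence $\{Y_k\}$ is *uniformly integrable* if $\sup_k\mathbb E(|Y_k|\,1_{\{|Y_k|>L\}})\to0$ as $L\to\infty$. This holds whenever $\sup_k|Y_k|\le Z$ almost surely for an integrable $Z$, because the expectations are then at most $\mathbb E(Z\,1_{\{Z>L\}})$. For stopped martingales, the existence of such a $Z$ is the **dui** precondition of [9]. The next theorem, proved in Appendix A, supplies our $Z$.

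**Theorem 1 (Moments of Stopped Sums).** *Let $N\ge1$ be an integer and $\{\mathcal F_k\}$ a filtration. Let $\xi_1,\xi_2,\dots$ be non-negative and identically distributed, with $\xi_k$ measurable with respect to $\mathcal F_k$ and independent of $\mathcal F_{k-1}$. Assume that $c:=\mathbb E\big((1+\xi_1)^N\big)<\infty$, and put $W_k:=1+\xi_1+\dots+\xi_k$. Then every stopping time $T$ with $\mathbb E(T^N)<\infty$ satisfies*

$$\mathbb E(W_T^N)\le N+c^N\,\mathbb E(T^N).$$

## 4 Polynomial Invariants of Linear Programs

From now on $W_k$ is the process (1), which corresponds to $\xi_k=1+\|\vec r^{[k]}\|_2$. The first step is a deterministic estimate. It merges the two terms of [9, Theorem 2] into a single power.

**Theorem 2 (Pathwise Bounds).** *For each variable $x_i$ of a single-loop linear program there is a constant $C_i$, depending only on $A$, $B$ and $\vec x^{[0]}$, such that on every run*

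$$|x_i^{[k]}|\le C_i\,W_k^{d_i}\qquad\text{for all }k\in\mathbb N .$$

Multiplying these bounds and applying Theorem 1 gives the main result.

**Theorem 3 (Uniform Integrability of Monomials).** *Consider a single-loop linear program and a monomial $\vec x^\alpha$ of weight $N=N(\alpha)$. If $\mathbb E(T^N)<\infty$, then*

$$\mathbb E\Big(\sup_{k\in\mathbb N}\big|(\vec x^\alpha)^{[\min(k,T)]}\big|\Big)<\infty ,$$

*and hence $\{(\vec x^\alpha)^{[\min(k,T)]}\}_{k\in\mathbb N}$ is uniformly integrable. In particular, this holds under each of the conditions (i) and (ii) of Section 1.*

For $N=0$ the hypothesis is void, and $T$ may be infinite.

**Remark 1.** The proof uses only the $N$-th moment of the samples. It also applies unchanged to any stopping time of $\{\mathcal F_k\}$.

The consequence for invariants follows by dominated convergence.

**Corollary 1 (Optional Stopping).** *Consider a single-loop linear program with $\mathbb E(T^N)<\infty$ for an integer $N\ge1$. Let $p(\vec x,k)$ be a polynomial whose monomials $\vec x^\alpha k^j$ all satisfy $N(\alpha)+j\le N$. If $M_k:=p(\vec x^{[k]},k)$ is a martingale, then $M_T$ is integrable and $\mathbb E(M_T)=M_0$. If it is a supermartingale, then $M_T$ is integrable and $\mathbb E(M_T)\le M_0$.*

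The three statements are proved in Appendix B.

## 5 Examples

The following loop has a parameter $q\ge1$, and all its samples are independent. It is not used in the proofs of the theorems.

```
t := 0;  x_1 := 0;  ...;  x_q := 0
while x_1 ≥ 0 and ... and x_q ≥ 0 do
    t := t + 1
    x_i := x_i + Normal(0,1)    for i = 1, ..., q
end while
```

The variables $t,x_1,\dots,x_q$ all have weight 1. By Sparre Andersen's theorem [3, Chapter XII], a random walk started at 0 with i.i.d. symmetric, continuously distributed steps stays non-negative for $k$ steps with probability $\binom{2k}{k}4^{-k}$. Therefore

$$\mathbb P(T>k)=\Big(\tbinom{2k}{k}4^{-k}\Big)^q=\Theta(k^{-q/2}).$$

So for real $s>0$, the moment $\mathbb E(T^s)$ is finite exactly when $s<q/2$. Fix an integer $N\ge1$.

**Example 2 (Beyond conditions (i) and (ii)).** Let $q=2N+1$. Then $\mathbb E(T^N)<\infty$, and Theorem 3 applies to every monomial of weight $N$. Condition (i) fails because the guard depends on normal samples. Condition (ii) fails because $\mathbb E(T^{N+1})=\infty$.

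**Example 3 (The exponent cannot be lowered).** Let $q=2N$. Then $\mathbb E(T^s)<\infty$ for all $0<s<N$, while $\mathbb E(T^N)=\infty$. The monomial $t^N$ has weight $N$, and its stopped value is $\min(k,T)^N$. The expectation of this value tends to infinity, so the sequence is not uniformly integrable. This is a worst-case statement, and particular monomials may need fewer moments.

## 6 Related Work

The program model, the exponent $N(\alpha)$ and the plan of dominating monomials through the Jordan form are due to Schreuder, Winkler, Kovács and Ong [9]. The use of a dominating function for probabilistic invariants appears earlier in [8]. Wang, Hoffmann and Reps [10] obtain uniform integrability from a deterministic polynomial bound and a moment of the runtime. Theorem 3 asks for the same kind of moment, with the random quantity $W_k$ in place of $k+1$.

The finiteness assertion of Theorem 1 is classical. For i.i.d. steps $X_k$ with partial sums $S_k$, a stopping time $T$ and $s\ge1$, Gut [5, Chapter 1, Theorem 5.2] bounds $\mathbb E(|S_T|^s)$ by a constant times $\mathbb E(|X_1|^s)\,\mathbb E(T^s)$. That proof rests on the Burkholder–Davis–Gundy inequalities. The assertion also follows from Burkholder's inequality for non-negative adapted sums [1], which is proved by the good-$\lambda$ method (see [11, Lemma 1.21]).

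Gnedin and Iksanov [4, Corollary 3] allow an arbitrary random index, at the price of one more moment of the steps. They rely on a moment criterion for the maximum of a random walk with negative drift. Holroyd, Peres and Steif [6] treat the first moment at arbitrary random indices through the theorems of Hsu–Robbins and Katz. Any of [1, 4, 5] could replace Theorem 1 in our argument, but the proof would then depend on the deeper results just named. Appendix A avoids them by exploiting that $W_k$ is increasing and at least 1.

Both devices in Appendix A are standard. Telescoping against the indicators $1_{\{T>k\}}$ is the usual proof of Wald's identity, whose higher-moment versions were studied by Chow, Robbins and Teicher [2]. Absorbing an $(N-1)$-th power into the left-hand side is the last step in the proofs of Doob's $L^p$ inequality and the Garsia–Neveu lemma [11, Theorem 1.5 and Lemma 1.11]. We claim no priority for these devices. Our contribution is to reduce the theorem of [9] to the single process (1), where they suffice.

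## 7 Conclusion

For the loops of Definition 1, a monomial of weight $N$ is bounded by a multiple of $W_k^N$, and $W_T$ has a finite $N$-th moment whenever $T$ does. These two facts prove the criterion of [9] and remove its case distinction. Invariant synthesis for this class therefore needs no check of which samples influence the guard. The moment bound on the runtime must still be established separately.

## References

[1] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1 (1973), 19–42.

[2] Y. S. Chow, H. Robbins, H. Teicher. Moments of randomly stopped sums. *Ann. Math. Statist.* 36 (1965), 789–799.

[3] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[4] A. Gnedin, A. Iksanov. Moments of random sums and Robbins' problem of optimal stopping. arXiv:1107.3315, 2011.

[5] A. Gut. *Stopped Random Walks: Limit Theorems and Applications*, 2nd ed. Springer, 2009.

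[6] A. E. Holroyd, Y. Peres, J. E. Steif. Wald for non-stopping times: the rewards of impatient prophets. *Electron. Commun. Probab.* 19 (2014), no. 78.

[7] R. A. Horn, C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 1985.

[8] A. Schreuder, C.-H. L. Ong. Polynomial probabilistic invariants and the Optional Stopping Theorem. arXiv:1910.12634, 2019.

[9] A. Schreuder, L. Winkler, L. Kovács, C.-H. L. Ong. Polynomial invariants for probabilistic transition systems with unbounded support. arXiv:2609.02446, 2026.

[10] D. Wang, J. Hoffmann, T. Reps. Central moment analysis for cost accumulators in probabilistic programs. *PLDI*, 2021.

[11] P. Zorin-Kranich. Lecture notes on martingale inequalities. arXiv:2404.17197, 2024.

## A Proof of the Moment Bound

**Proof of Theorem 1.** Since $W_k\ge1$, the binomial theorem gives

$$W_{k+1}^N-W_k^N=\sum_{j=1}^N\binom Nj W_k^{N-j}\xi_{k+1}^j\le W_k^{N-1}(1+\xi_{k+1})^N .$$

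Fix $K\in\mathbb N$ and put $\tau:=\min(K,T)$. Sum this inequality over $k<\tau$ and take expectations. The variable $1_{\{T>k\}}W_k^{N-1}$ is $\mathcal F_k$-measurable and hence independent of $\xi_{k+1}$. As $W_k$ is non-decreasing,

$$\mathbb E(W_\tau^N)\le1+c\sum_{k=0}^{K-1}\mathbb E\big(1_{\{T>k\}}W_k^{N-1}\big)\le1+\mathbb E\big(c\,\tau\,W_\tau^{N-1}\big).$$

The inequality of arithmetic and geometric means, applied to $(c\tau)^N$ and $N-1$ copies of $W_\tau^N$, reads

$$N\,c\,\tau\,W_\tau^{N-1}\le(c\tau)^N+(N-1)\,W_\tau^N .$$

Hence

$$N\,\mathbb E(W_\tau^N)\le N+c^N\,\mathbb E(T^N)+(N-1)\,\mathbb E(W_\tau^N).$$

The last term is finite, because $W_\tau\le W_K$ and $W_K$ is a finite sum of variables with finite $N$-th moment. Subtract it from both sides and let $K\to\infty$. Monotone convergence gives the claim. ∎

## B Proofs of Section 4

**Proof of Theorem 2.** Let $\vec y^{[k]}$ consist of the coordinates of $\vec x^{[k]}$ with indices in $I_i$. We have $A_{jl}=0$ whenever $j\in I_i$ and $l\notin I_i$. Therefore $\vec y^{[k+1]}=A_i\vec y^{[k]}+B_i\vec r^{[k+1]}$. Moreover, after reordering the variables, $A$ is block triangular with $A_i$ as a diagonal block. So every eigenvalue $\lambda$ of $A_i$ has $|\lambda|\le1$.

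Each non-zero entry of the $j$-th power of a Jordan block of $A_i$ has the form $\binom js\lambda^{j-s}$ with $0\le s\le\min(j,m_i-1)$, by the binomial theorem. Its modulus is thus at most $(j+1)^{m_i-1}$. Since $A_i$ is similar over $\mathbb C$ to the direct sum of its Jordan blocks [7, Chapter 3], there is a constant $\kappa_i$ with

$$\|A_i^j\|_2\le\kappa_i(j+1)^{m_i-1}\qquad\text{for all }j\in\mathbb N .$$

By (1), both $k+1$ and $\sum_{l=1}^k\|\vec r^{[l]}\|_2$ are at most $W_k$. Unrolling the recurrence gives

$$|x_i^{[k]}|\le\Big\|A_i^k\vec y^{[0]}+\sum_{l=1}^kA_i^{k-l}B_i\vec r^{[l]}\Big\|_2\le\kappa_iW_k^{m_i-1}\big(\|\vec x^{[0]}\|_2+\beta_iW_k\big).$$

As $W_k\ge1$, this is at most $C_iW_k^{d_i}$ with $C_i:=\kappa_i(\|\vec x^{[0]}\|_2+\beta_i)$. ∎

**Proof of Theorem 3.** Put $C:=\prod_iC_i^{\alpha_i}$. By Theorem 2,

$$\big|(\vec x^\alpha)^{[k]}\big|\le C\,W_k^N\qquad\text{for all }k\in\mathbb N. \tag{3}$$

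If $N=0$, the constant $C$ dominates the sequence. If $N\ge1$, then $T$ is almost surely finite, and $C\,W_T^N$ dominates the stopped sequence because $W_k$ is increasing. This variable is integrable by Theorem 1, applied with $\xi_k=1+\|\vec r^{[k]}\|_2$ and $c=\mathbb E\big((2+\|\vec R\|_2)^N\big)<\infty$.

Finally, condition (i) includes $\mathbb E(T^N)<\infty$, and condition (ii) implies it because $T^N\le1+T^{N+1}$. ∎

**Proof of Corollary 1.** By (3) and $\max(1,k)\le W_k$, there is a constant $C'$ with $|M_{\min(k,T)}|\le C'W_T^N$ for all $k$. This bound is integrable by Theorem 1. For a martingale,

$$\mathbb E(M_{\min(k,T)})-M_0=\sum_{l=0}^{k-1}\mathbb E\big(1_{\{T>l\}}(M_{l+1}-M_l)\big)=0,$$

and for a supermartingale the sum is at most 0. Since $T$ is almost surely finite, $M_{\min(k,T)}\to M_T$ almost surely. Dominated convergence completes the proof. ∎
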